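# How rare is a non-trivial landscape in the random least-square problem on the sphere?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-square cost of a Gaussian system of $M\approx\alpha N$ linear equations, $\alpha>1$, with noise variance $\sigma^2$, restricted to the sphere in $\mathbb R^N$. Fyodorov and Tublin found that the mean number of its stationary points tends to $2$ at any fixed $\sigma>0$. We prove matching lower and upper bounds on the probability that this trivialization fails. For fixed $k$ and bounded $\sigma$, the probability of at least $2k+2$ stationary points equals $e^{-NI_k}$ up to powers of $N$. The rates $I_k$ are explicit and increase to a finite limit $I_\infty$. For fixed $\sigma$ and any $k=o(N)$ the probability is $N^{-k/2}e^{-NI_k+o(N)}$, and conditioning on a typical matrix replaces $I_k$ by $I_\infty$. Finally we treat the oblique Procrustes problem with proportionally many columns, at fixed $\sigma$. Its landscape is typically trivial, but below an explicit noise threshold the mean number of stationary points is exponentially larger than the typical one. The growth rate of this mean has infinitely many first-order transitions.

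## 1. Introduction

This paper concerns the number $\mathcal N$ of stationary points of the cost function

$$H(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf b\|^2,\qquad \mathbf x\in\mathbb R^N,\quad \mathbf x^2=N. \tag{1}$$

The $M\times N$ matrix $A$ and the vector $\mathbf b$ have independent centred Gaussian entries, of variance $1/N$ and $\sigma^2>0$ respectively. Throughout, $M/N$ tends to a limit in $(1,\infty)$. We write $\langle\cdots\rangle$ for expectation and put $\delta=\frac12\log(1+\sigma^2)$.

The model comes from the *oblique Procrustes problem* of factor analysis, in which one minimizes $\|AX-B\|^2$ over matrices $X$ with columns of prescribed length. Each column gives a problem of the form (1).

Fyodorov and Tublin [1] obtained $\langle\mathcal N\rangle$ exactly by the Kac–Rice method. It equals $2N$ in the limit of vanishing noise, is of order one when $\delta\sim N^{-1/3}$, and tends to $2$ at fixed $\sigma$. In this last, *trivial*, phase a typical landscape has one minimum, one maximum and no other stationary point. The fluctuations of $\mathcal N$ are listed as an open problem in [2]. To see how far the trivialization result can be strengthened, we ask:

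- **i.** How small is the probability that the landscape is not trivial, or that it has a spurious local minimum?
- **ii.** How does the probability of $2k$ extra stationary points depend on $k$, from $k=1$ to $k=N-1$?
- **iii.** Does the mean count still detect trivialization in the Procrustes problem itself?

Topology trivialization on the sphere was described by Fyodorov and Le Doussal [3] for a Gaussian quadratic form in a random field, and examined numerically in [4]. It has been proved for general spherical spin glasses in a strong field [5, 6]. Large deviations have been studied for the minimal *value* of such functions, by replicas [1, 3, 8] and rigorously by Dembo and Zeitouni [7]. Closest to our first question are the mean counts of stationary points of a given index by Auffinger, Ben Arous and Černý [9, 10]. There each unit of index costs one outlying eigenvalue, and our rates for fixed $k$ have the same structure. We know of no earlier determination of the tail of $\mathcal N$ itself, in this model or in that of [3].

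We use two methods. For fixed $k$ we combine the exact formula of [1] with a correlation inequality for Wishart eigenvalues [12]. Two geometric arguments then convert mean counts into probabilities. For growing $k$ we condition on $A$ and change the variances of the noise, as in [7]. Three auxiliary devices are also borrowed: the estimate for placing eigenvalues outside the bulk [13], the Euler characteristic approximation for the largest eigenvalue [14], and an inequality for eigenvalue gaps [15].

## 2. The main results and their discussion

In Theorem 1 and its proof $\alpha$ is the exact ratio $M/N$. Elsewhere it is the limit of that ratio; the rates are continuous in $\alpha$. Let $\mu$ be the Marchenko–Pastur law, with density $\sqrt{(s-s_-)(s_+-s)}/(2\pi s)$, and set

$$s_\pm=\alpha+1\pm2\sqrt\alpha,\qquad \lambda_\pm=\alpha+1\pm2\sqrt\alpha\cosh\delta .$$

The number $\lambda_-$ is the typical Lagrange multiplier of the minimum found in [1].

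All our rates come from one function. With $R=R(v,\lambda)=\sqrt{\lambda^2+(\alpha-1)^2\sinh^2v}$, let

$$\varphi(v,\lambda)=\frac{4\alpha\cosh^2v-(\lambda-\alpha-1)^2}{2\,[\lambda+(\alpha+1)\sinh^2v+R\cosh v]}=\frac{\lambda+(\alpha+1)\sinh^2v-R\cosh v}{2\sinh^2v}. \tag{2}$$

Writing $\varphi_\pm\ge0$ for its positive and negative parts, define

$$Q(\lambda)=\int_0^\delta\varphi_+(v,\lambda)\,dv,\qquad J(\lambda)=\int_0^\infty\varphi_-(v,\lambda)\,dv,\qquad\lambda>0. \tag{3}$$

The function $J$ vanishes exactly on $[s_-,s_+]$. It is the usual rate for finding a Wishart eigenvalue at $\lambda$. The function $Q$ is continuous up to $\lambda=0$, and is positive exactly when $\lambda_-<\lambda<\lambda_+$. It will be the rate for a noise fluctuation that allows a stationary point with multiplier $\lambda$. Put

$$I_k=\min_{\lambda\ge s_+}\,[Q(\lambda)+kJ(\lambda)],\qquad I_\infty=Q(s_+),\qquad I^-=\min_{0<\lambda\le s_-}[Q(\lambda)+J(\lambda)]. \tag{4}$$

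Appendix 4.1 shows that $0<I_1<I_2<\cdots$, that $I_k\to I_\infty$, and that $I^->I_1$.

**Theorem 1.** *Fix $k\ge1$ and $\sigma_0>0$. There is a constant $C$ such that, for all large $N$ and all $0<\sigma\le\sigma_0$,*

$$N^{-C}e^{-NI_k}\le \mathbb P(\mathcal N\ge2k+2)\le N^{C}e^{-NI_k}. \tag{5}$$

Since $\mathcal N\le2N$, it follows that $\langle\mathcal N\rangle=2+N^{O(1)}e^{-NI_1}$. This is the exact speed of the convergence found in [1].

Theorem 1 allows the noise to vanish with $N$. If $\delta\to0$ and $N\delta^3/\log N\to\infty$, it gives for each fixed $k$

$$-\log\mathbb P(\mathcal N\ge2k+2)\sim\frac{\omega^3}{3s_+}\left(1-\frac1{(k+1)^2}\right),\qquad\omega^3=\alpha N\delta^3, \tag{6}$$

where $\omega$ is the edge scaling parameter of [1]. In this regime the first extra pair of stationary points already costs three quarters of the limiting rate.

The next theorem shows where the saturation of the rates ends.

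**Theorem 2.** *Fix $\sigma>0$.*

*(a) For every sequence $1\le k=o(N)$,*

$$\log\mathbb P(\mathcal N\ge2k+2)=-NI_k-\tfrac k2\log N+o(N). \tag{7}$$

*With error $O(N)$ the formula holds uniformly in $1\le k\le N-1$. In particular $\mathbb P(\mathcal N=2N)=N^{-N/2}e^{O(N)}$.*

*(b) For every sequence $1\le k=o(N)$, in probability,*

$$\frac1N\Big[\log\mathbb P(\mathcal N\ge2k+2\mid A)+\tfrac k2\log N\Big]\to-I_\infty. \tag{8}$$

*(c) The probability that $H$ has a non-global local minimum is $e^{-NI^-+o(N)}$.*

There are thus three regimes. For bounded $k$ the rates form the discrete sequence $I_k$. For $1\ll k\ll N/\log N$ the rate is $I_\infty$, whatever the value of $k$. Beyond that scale, the factor $N^{-1/2}$ for each further pair becomes visible.

For a typical fixed matrix the first regime is absent, and this has a sharp consequence. Draw one matrix $A$ and $\lfloor e^{cN}\rfloor$ independent vectors $\mathbf b$. By (8), with probability tending to one, all these landscapes are trivial if $c<I_\infty$. If $c>I_\infty$, the largest value of $\mathcal N$ among them is already $(4(c-I_\infty)+o(1))N/\log N$.

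Now consider the Procrustes cost $\frac12\|AX-B\|^2$ on the product of $L$ spheres. The $L$ columns of $B$ are independent copies of $\mathbf b$; the formulation in [1] has $L=N$. Let $\mathcal N_L$ and $\mathcal M_L$ count its stationary points and its local minima. A trivial landscape has $\mathcal N_L=2^L$ and $\mathcal M_L=1$. Put

$$J_*=J(\lambda_+)=\sqrt\alpha\sinh\delta-\frac{\alpha+1}2\,\delta+\frac{\alpha-1}2\log\frac{\sqrt\alpha\,e^\delta+1}{\sqrt\alpha+e^\delta}. \tag{9}$$

**Theorem 3.** *Fix $\sigma>0$ and let $L/N\to\beta\in(0,\infty)$. Then $\mathbb P(\mathcal N_L\ne2^L)=e^{-NI_1+o(N)}$, whereas*

$$\lim_{N\to\infty}\frac1N\log\frac{\langle\mathcal N_L\rangle}{2^L}=\max_{k=0,1,2,\dots}\,[\beta\log(k+1)-kJ_*]. \tag{10}$$

*Moreover $N^{-1}\log\langle\mathcal M_L\rangle$ tends to $[\beta\log2-J(\lambda_-)]_+$ if $\sigma^2<\alpha-1$, and to $0$ otherwise.*

The quantity $J_*$ increases from $0$ to $\infty$ with $\sigma$. Define $\sigma_1>\sigma_2>\cdots$ by $J_*=\beta\log(1+1/k)$ at $\sigma=\sigma_k$. The right side of (10) is positive exactly for $\sigma<\sigma_1$, and its derivative jumps at every $\sigma_k$. For $\alpha=3/2$ and $L=N$ one finds $\sigma_1\approx4.2$.

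The result of [1] on the mean count therefore does not extend to the problem that motivated it. Below $\sigma_1$ the mean indicates an exponentially complex landscape, although the landscape is trivial with overwhelming probability.

### 2.1 Conclusions and open questions

At fixed noise, Theorem 2 gives the leading order of $\log\mathbb P(\mathcal N\ge2k+2)$ for every possible $k$. For fixed $k$, Theorem 1 gives it for all bounded noise levels in the trivial phase, down to a logarithmic factor above the edge scale $\delta\sim N^{-1/3}$.

We have not found the power of $N$ in (5), nor the term of order $N$ in (7) when $k$ is proportional to $N$. The case of growing $k$ with vanishing noise also remains open. It would be interesting to know whether the rates saturate in the nonlinear models of [5, 6], where exponentially many stationary points are possible.

## 3. Derivation of the results

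The positive constants $c,C$ may change from line to line, and $N$ is taken large.

### 3.1 Open gaps and the Kac–Rice identity

The eigenvalues $s_1<\dots<s_N$ of $W=A^TA$ have joint density proportional to

$$\prod_iw(s_i)\prod_{i<l}|s_i-s_l|,\qquad w(s)=s^{(M-N-1)/2}e^{-Ns/2}. \tag{11}$$

By the *ensemble of size $n$* we mean (11) with $n$ variables and the same $w$. It corresponds to an $(M-N+n)\times n$ Gaussian matrix.

In the eigenbasis of $W$ the vector $A^T\mathbf b$ has components $\sigma\sqrt{s_i}\,\xi_i$, where the $\xi_i$ are independent standard Gaussians, independent of $A$. Stationarity means $(W-\lambda)\mathbf x=A^T\mathbf b$. Almost surely, stationary points therefore correspond one to one to the real roots of

$$g(\lambda):=\sum_i\frac{c_i^2}{(s_i-\lambda)^2}=1,\qquad c_i^2=\frac{\sigma^2s_i\xi_i^2}N. \tag{12}$$

One root lies below $s_1$ and one above $s_N$. On the $j$-th *gap* $(s_j,s_{j+1})$ the function $g$ is strictly convex, and its minimum equals $1$ with probability zero. Call the gap *open* if it contains a point $t$ with $g(t)\le1$, and call such a $t$ a *witness*. If $K$ is the number of open gaps, then $\mathcal N=2+2K$.

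At a stationary point $\mathbf x$ with multiplier $\lambda$ the Hessian is $\widetilde W-\lambda$, where $\widetilde W$ is the compression of $W$ to $\mathbf x^\perp$. The eigenvalues $\tau_j\in(s_j,s_{j+1})$ of $\widetilde W$ are the zeros of

$$G(t)=\sum_i\frac{c_i^2}{(s_i-\lambda)^2(s_i-t)},$$

which increases on each gap. Since $G(\lambda)=g'(\lambda)/2$, the two roots in an open $j$-th gap have Morse indices $j-1$ and $j$. In particular there are at most two local minima [11] and at most two local maxima. A second minimum exists exactly when the first gap is open.

For any witness $t$, the Cauchy–Schwarz inequality gives

$$(\lambda-t)G(t)=1-\sum_i\frac{c_i^2}{(s_i-\lambda)(s_i-t)}\ge1-\sqrt{g(\lambda)g(t)}\ge0 .$$

This fixes the sign of $G(t)$, and hence

$$\text{a witness }t\ne\lambda\text{ in the }j\text{-th gap lies between }\lambda\text{ and }\tau_j. \tag{13}$$

We use the exact formula of [1, Section 3.1] in the following form. For any measurable $\Phi\ge0$ that is symmetric in its last $N-1$ arguments,

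$$\Big\langle\sum_{\text{roots }\lambda>0}\Phi(\lambda;\tau_1,\dots,\tau_{N-1})\Big\rangle=\Big\langle\sum_i\kappa(s_i)\,\Phi\big(s_i;(s_l)_{l\ne i}\big)\Big\rangle, \tag{14}$$

where

$$\kappa(\lambda)=e^{\delta/2}\sqrt{\frac{N\lambda}{\pi\sinh\delta}}\int_{\mathbb R}e^{-N\psi(t)}dt,\qquad 2\psi(t)=(\alpha+1)\delta-(\alpha-1)t+\lambda\frac{\cosh t-\cosh\delta}{\sinh\delta}.$$

In [1] this is stated for $\Phi$ depending on $\lambda$ only. The derivation there first integrates out everything except $\lambda$ and $\widetilde W$. What remains is $\kappa(\lambda)$ times the density (11) at $(\lambda,\tau_1,\dots,\tau_{N-1})$, up to normalization. It therefore proves (14) as written.

Let $F_\delta(\lambda)=\min_t\psi(t)$ and $R=R(\delta,\lambda)$. By Appendix 4.1,

$$F_\delta(\lambda)=\int_0^\delta\varphi(v,\lambda)\,dv,\qquad 2\lambda F_\delta'(\lambda)=\sinh\delta\,\frac{(\alpha-1)^2-\lambda^2}{R+\lambda\cosh\delta}. \tag{15}$$

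Hence $F_\delta\ge Q-J$, with equality for $\lambda_-\le\lambda\le\lambda_+$.

We have $\psi''\ge\lambda/(2\sinh\delta)$ everywhere, and $\psi''\le eR/(2\sinh\delta)$ within unit distance of the minimizer. Also $NR/\sinh\delta\ge M-N\ge1$. Comparison with Gaussian integrals then gives, for all $\lambda,\delta>0$,

$$c\sqrt{\lambda/R}\le\kappa(\lambda)\,e^{NF_\delta(\lambda)}\le2e^{\delta/2}. \tag{16}$$

### 3.2 Eigenvalues outside the bulk

Let $n_h$ be the number of indices $i$ with $J(s_i)\ge h$.

**Lemma 1.** *For all $h\ge0$ and $m\ge1$ we have $\mathbb P(n_h\ge m)\le(Ce^{-(N-C)h})^m$.*

*Proof.* We may assume $h>0$. Write $\{J\ge h\}=(0,t_-]\cup[t_+,\infty)$.

We first treat one eigenvalue, by applying (14) at an auxiliary noise level. Define $u>0$ by $t_+=\alpha+1+2\sqrt\alpha\cosh u$, and use $u$ in place of $\delta$. Then $F_u(t_+)=-h$. By (14), $\langle\kappa(s_N)\rangle$ is the mean number of local maxima, so it is at most $2$. On $[t_+,\infty)$ the function $F_u$ decreases and $R\le C\lambda$, so $\kappa\ge ce^{Nh}$ there. Thus $\mathbb P(s_N\ge t_+)\le Ce^{-Nh}$.

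For the lower edge define $u$ by $t_-=\alpha+1-2\sqrt\alpha\cosh u$. This $u$ is bounded, and $\langle\kappa(s_1)\rangle\le2$. If $Nu$ exceeds a suitable constant, then (15) shows that $\sqrt\lambda\,e^{-NF_u(\lambda)}$ decreases on $(0,s_-]$. Therefore

$$\mathbb P(s_1\le t_-)\le Ct_-^{-1/2}e^{-Nh}\le Ce^{-(N-C)h},$$

where we used $J(t)\sim\frac{\alpha-1}2\log(1/t)$ as $t\to0$. For smaller $u$ we have $Nh=O(1)$, and the bound is trivial.

The ordered Wishart eigenvalues are associated [12]: any two increasing functions of them are non-negatively correlated. Given $s_N$, the other eigenvalues form the ensemble of size $N-1$, reweighted by the decreasing function $\prod_i(s_N-s_i)_+$. This reweighting can only lower the probability of an increasing event.

The ensemble of size $N-1$ is realized by compressing $W$ to the hyperplane orthogonal to the first row of $A$. By interlacing, its extreme eigenvalues obey the two tail bounds above, and the same holds for all smaller sizes. By induction, the probability of at least $i$ eigenvalues in $[t_+,\infty)$ is at most $(Ce^{-Nh})^i$. The lower edge is treated in the same way.

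Finally, having at least $i$ eigenvalues above $t_+$ is an increasing event, and having at least $m-i$ below $t_-$ is a decreasing one. Their joint probability is at most the product of their probabilities. Sum over $i$ and use $m+1\le2^m$. ∎

The converse bounds are proved in Appendix 4.2.

**Lemma 2.** *Fix $m\ge1$.*

*(a) Uniformly for $t$ in bounded subsets of $[s_+,\infty)$, we have $\mathbb P(s_{N-m+1}\ge t)\ge N^{-C}e^{-mNJ(t)}$.*

*(b) Let $t_1,\dots,t_m>0$ be distinct points outside $[s_-,s_+]$, and let $\varepsilon>0$ be small. With probability at least $\exp(-N\sum_lJ(t_l)-o(N))$, one eigenvalue lies within $\varepsilon$ of each $t_l$ and all the others lie within $\varepsilon$ of $[s_-,s_+]$.*

### 3.3 A fixed number of extra points: proof of Theorem 1

*Upper bound.* Suppose $K\ge k$. Among the roots lying in gaps choose one, $\lambda$, with the smallest value of $J$. Each open gap $j$ contains a root $t\ne\lambda$, and $J(t)\ge J(\lambda)$. The function $J$ is strictly decreasing below $s_-$ and strictly increasing above $s_+$. So (13) implies $J(\tau_j)\ge J(\lambda)$ for at least $k$ values of $j$.

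Let $h_*$ be the $(k+1)$-th largest of the numbers $J(s_i)$. Then (14) gives

$$\mathbb P(K\ge k)\le\Big\langle\sum_i\kappa(s_i)\mathbf 1\{J(s_i)\le h_*\}\Big\rangle .$$

By Appendix 4.1, $Q+kJ\ge I_k$ on all of $(0,\infty)$. Hence $F_\delta\ge\max\{I_k-(k+1)J,\,-J\}$. Split the expectation according to $j\le Nh_*<j+1$, and use (16) and Lemma 1 with $m=k+1$. Since $I_k$ is bounded for $\sigma\le\sigma_0$, we obtain

$$\mathbb P(K\ge k)\le CN\sum_{j\ge0}\min\{e^{-NI_k},e^{-kj}\}\,e^{Cj/N}\le CN^2e^{-NI_k}.$$

*Lower bound.* Let $t\in[s_+,\lambda_+]$ attain $I_k$. By (15), (16) and Lemma 2(a),

$$\langle\kappa(s_{N-k})\rangle\ge ce^{-N[Q(t)-J(t)]}\,\mathbb P(s_{N-k}\ge t)\ge N^{-C}e^{-NI_k}.$$

By (14), the left side is the mean number of stationary points of index $N-k-1$. This equals the sum of the probabilities that gaps $N-k$ and $N-k-1$ are open. For some $m\in\{k,k+1\}$, gap $N-m$ is therefore open with probability at least $N^{-C}e^{-NI_k}$. By Lemma 1 we may also require $s_N\le C_0$, for a large constant $C_0$.

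We now open all the higher gaps at polynomial cost. Let $g_0$ be the sum of the first $N-m$ terms of (12). Consider the event

$$s_N\le C_0,\qquad g_0(\lambda)\le1\ \text{ for some }\lambda\in(s_{N-m},s_{N-m+1}).$$

It has probability at least $N^{-C}e^{-NI_k}$, and it does not involve the last $m$ variables $\xi_i$.

Apply the translation $s_{N-m+l}\mapsto s_{N-m+l}+l/N$ for $1\le l\le m$. No spacing decreases, so the density (11) is multiplied by at least $e^{-m(m+1)/4}$. The image of the event therefore obeys the same lower bound.

On this image the points $t_l=s_{N-m+l}-1/(2N)$ lie in the top $m$ gaps, one in each. They satisfy $t_l\ge\lambda+1/(2N)$, so

$$g_0(t_l)\le\big(1+1/(2NC_0)\big)^{-2}\le1-c/N .$$

Each of the last $m$ terms of $g(t_l)$ is at most $CN\xi_i^2$. All $m$ gaps are thus open if the last $m$ noise variables satisfy $|\xi_i|\le c'/N$, with $c'$ small. This independent requirement has probability at least $cN^{-m}$. ∎

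### 3.4 Conditioning on the matrix

From now on $\sigma$ is fixed. We need two standard facts.

- The empirical law of the $s_i$ satisfies a large deviation principle at speed $N^2$, with a good rate function vanishing only at $\mu$ [16]. Hence there are events $\Omega_N$, depending only on the spectrum, on which this law converges weakly and uniformly to $\mu$, with $\mathbb P(\Omega_N^c)\le e^{-N^{3/2}}$.
- Each of the events $\sqrt{s_N}>\sqrt{M/N}+1+t$ and $\sqrt{s_1}<\sqrt{M/N}-1-t$ has probability at most $e^{-Nt^2/2}$ [17]. Hence $s_1\to s_-$ and $s_N\to s_+$ in probability, and $\langle s_N^k\rangle\le C^k$ for $k\le N$.

Appendix 4.3 shows that, for $\lambda\ge0$,

$$Q(\lambda)=\max_{y\ge0}\Lambda_\lambda(y),\qquad\Lambda_\lambda(y)=\frac12\int\log\Big(1+\frac{ys}{(s-\lambda)^2}\Big)d\mu(s)-\frac y{2\sigma^2}. \tag{17}$$

**Lemma 3.** *For $\varepsilon>0$ there is $C_\varepsilon$ such that on $\Omega_N$, for large $N$, for every interval $S\subset(0,\infty)$ and every $k\ge0$,*

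$$\mathbb P\big(K\ge k,\ g(\lambda)\le1\text{ for some }\lambda\in S\mid A\big)\le\frac{(C_\varepsilon\sqrt{Ns_N})^k}{k!}\,e^{-N\inf_SQ+\varepsilon N}.$$

*Without the exponential factor, the right side bounds $\mathbb P(K\ge k\mid A)$ both on and off $\Omega_N$.*

*Proof.* If gap $j$ is open, the term $j+1$ of (12) forces

$$|\xi_{j+1}|\le\frac{\sqrt N(s_{j+1}-s_j)}{\sigma\sqrt{s_{j+1}}}\le r_j:=\frac{2\sqrt N}\sigma\big(\sqrt{s_{j+1}}-\sqrt{s_j}\big).$$

This has probability at most $r_j$. The sum of $\prod_{j\in T}r_j$ over all sets $T$ of $k$ gaps is at most $(\sum_jr_j)^k/k!$, and $\sum_jr_j\le2\sqrt{Ns_N}/\sigma$. This proves the last claim. It also proves the first claim unless $S\subset(0,\lambda_+]$, which we now assume.

For $\lambda_0\in[0,\lambda_+]$ let $y$ be the maximizer in (17), and put $f(s)=s/(|s-\lambda_0|+\eta)^2$. This function is bounded and continuous. For small $\eta>0$, monotone convergence and the continuity of $Q$ give

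$$\frac12\int\log(1+yf)\,d\mu-\frac y{2\sigma^2}\ge Q(\lambda)-\frac\varepsilon2\qquad\text{whenever }|\lambda-\lambda_0|<\eta .$$

Finitely many such neighbourhoods cover $[0,\lambda_+]$, so it suffices to treat one that meets $S$. If $g\le1$ somewhere in it, then

$$1\le\exp\Big(\frac{Ny}{2\sigma^2}-\frac y2\sum_if(s_i)\xi_i^2\Big).$$

Multiply by $\prod_{j\in T}\mathbf 1\{|\xi_{j+1}|\le r_j\}$ and average over the noise. The result is at most

$$(1+y\|f\|_\infty)^{k/2}\prod_{j\in T}r_j\cdot e^{Ny/2\sigma^2}\prod_{i=1}^N(1+yf(s_i))^{-1/2}.$$

Sum over $T$ and use weak convergence on $\Omega_N$. ∎

**Lemma 4.** *For $\lambda>0$ and $\varepsilon>0$ there is $\eta>0$ such that, for each fixed $d>0$ and large $N$, on $\Omega_N$,*

$$\mathbb P\Big(\sum_{i:\,|s_i-\lambda|\ge d}\frac{c_i^2}{(s_i-\lambda)^2}\le1-\eta\ \Big|\ A\Big)\ge e^{-N(Q(\lambda)+\varepsilon)} .$$

*Proof.* The function $\Lambda=\Lambda_\lambda$ is strictly concave. Take $y$ slightly above its maximizer, so that $\eta:=-\sigma^2\Lambda'(y)>0$ and $\Lambda(y)-y\Lambda'(y)\le Q(\lambda)+\varepsilon/2$. Put $f(s)=s/\max(|s-\lambda|,d)^2$, and change the variance of $\xi_i$ to $1/(1+yf(s_i))$.

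Under the new law, Chebyshev's inequality shows that $\sigma^2N^{-1}\sum_if(s_i)\xi_i^2$ converges in probability to

$$\sigma^2\int\frac f{1+yf}\,d\mu\le1-2\eta .$$

Likewise, $N^{-1}$ times the log-density of the new law with respect to the old one converges to

$$\frac12\int\Big[\log(1+yf)-\frac{yf}{1+yf}\Big]d\mu\le\Lambda(y)-y\Lambda'(y).$$

Both inequalities hold because the integrands increase with $f$, and $f\le s/(s-\lambda)^2$. Changing the measure back proves the lemma. ∎

To open many gaps we need control of the spacings. Define

$$\ell_i=\min\Big\{\frac1N,\ \min_{l\ne i}\frac{|s_l-s_i|}{|l-i|}\Big\}.$$

**Lemma 5.** *The average $N^{-1}\sum_i(N\ell_i)^{-1/4}$ is bounded in probability.*

The proof is in Appendix 4.3.

### 3.5 Many stationary points: proof of Theorem 2

*Lower bounds.* Work on $\Omega_N$, with $s_N=s_++o(1)$ and with the average in Lemma 5 at most $D$. For large $D$ these conditions hold with probability as close to one as we wish. Jensen's inequality gives, for any set $T$ of $m$ indices,

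$$\prod_{i\in T}N\ell_i\ge\Big(\frac m{DN}\Big)^{4m}. \tag{18}$$

We will open the top $k$ gaps at their midpoints $t_j=(s_j+s_{j+1})/2$, where $N-k\le j<N$. The definition of $\ell_i$ gives $|t_j-s_i|\ge\ell_i\,|j+\frac12-i|$. For $0<\theta<1$ and an integer $0\le n\le N-k-1$, impose

$$|\xi_i|\le\theta\sqrt N\,\ell_i\quad(i\ge N-k),\qquad|\xi_i|\le\theta r\ell_i\quad(i=N-k-r,\ 1\le r\le n). \tag{19}$$

Since $\sum_{p\in\mathbb Z}(p+\frac12)^{-2}=\pi^2$, these $m=k+1+n$ terms contribute at most $(\pi^2+1)\sigma^2s_N\theta^2$ to each $g(t_j)$.

All the thresholds in (19) are at most $1$, and $\mathbb P(|\xi|\le x)\ge x/3$ for $x\le1$. By (18), the conditional probability of (19) is at least

$$N^{-(k+1)/2}\Big(\frac\theta3\Big)^m\frac{n!}{N^n}\Big(\frac m{DN}\Big)^{4m}\ge N^{-(k+1)/2}\exp\Big(-Cm\log\frac{eDN}{\theta m}\Big). \tag{20}$$

For arbitrary $k$, take $n=N-k-1$ and a small fixed $\theta$. Then every $g(t_j)<1$, so $\mathbb P(K\ge k\mid A)\ge N^{-k/2}e^{-CN}$.

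For $k=o(N)$, fix $\varepsilon>0$ and take $\eta$ from Lemma 4 at $\lambda=s_+$. Choose $\theta$ so that the terms in (19) contribute at most $\eta/2$. Then take $n=\lfloor\theta'N\rfloor$, with $\theta'>0$ so small that (20) exceeds $N^{-k/2}e^{-\varepsilon N}$.

The remaining eigenvalues stay a fixed distance below $s_+$, while all the $t_j$ tend to $s_+$. By Lemma 4, with conditional probability at least $e^{-N(I_\infty+\varepsilon)}$ the remaining terms contribute at most $1-\eta+o(1)$ to every $g(t_j)$. These terms are independent of (19), so

$$\mathbb P(K\ge k\mid A)\ge N^{-k/2}e^{-N(I_\infty+2\varepsilon)}.$$

This is the lower bound in (b). Averaging over $A$ gives the lower bound in (a) with error $O(N)$, and also the one with error $o(N)$ when $k\to\infty$.

*Upper bounds.* We use

$$\frac{(C\sqrt N)^k}{k!}\le N^{-k/2}\Big(\frac{CeN}k\Big)^k .$$

The last factor is always $e^{O(N)}$, and it is $e^{o(N)}$ if $k=o(N)$. The last claim of Lemma 3 and the moment bound on $s_N$ now give (a) with error $O(N)$. Lemma 3 with $S=[s_1,s_N]$ gives (b), because $\min_{[s_-,s_+]}Q=I_\infty$ by Appendix 4.1.

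To finish (7), pass to a subsequence on which $k$ is constant or tends to infinity. The first case is Theorem 1. In the second case $I_k\to I_\infty$. Choose $h>0$ so that $Q\ge I_\infty-\varepsilon$ on the interval $S=\{J\le h\}$.

If a gap has a witness outside $S$, then the endpoint of the gap lying beyond that witness has $J\ge h$. Different gaps give different endpoints. Therefore

$$K>n_h\quad\Longrightarrow\quad\text{there is a witness in }\{J\le h\}. \tag{21}$$

Lemma 3 now gives

$$\mathbb P(K\ge k)\le\frac{(C_\varepsilon\sqrt N)^k}{k!}\Big\langle s_N^{k/2}\Big(e^{-N(I_\infty-2\varepsilon)}+\mathbf 1\{n_h\ge k\}+\mathbf 1_{\Omega_N^c}\Big)\Big\rangle .$$

By Cauchy–Schwarz and Lemma 1, the two indicators contribute at most $C^k(e^{-ckN}+e^{-N^{3/2}/2})$ to the average. This is negligible as $k\to\infty$, which proves (7).

*Spurious minima.* On $\Omega_N$ we have $s_2\le s_-+o(1)$. Hence $Q\ge I^--J(s_1)-\varepsilon$ on the first gap. By Lemma 3 with $k=0$, that gap is open with conditional probability at most $\min\{1,e^{-N(I^--J(s_1)-2\varepsilon)}\}$. By Lemma 1 with $m=1$, the mean of this quantity is at most $e^{-N(I^--3\varepsilon)}$.

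Conversely, choose $0<t_1<\lambda<s_-$ with $Q(\lambda)+J(t_1)\le I^-+\varepsilon$. Place $s_1$ near $t_1$ by Lemma 2(b). Apply Lemma 4 at $\lambda$ to the other terms of $g$, and require $|\xi_1|\le1$. Then $\lambda$ lies in the first gap and $g(\lambda)\le1-\eta+O(1/N)$. All this happens with probability at least $e^{-N(I^-+3\varepsilon)}$. ∎

### 3.6 The Procrustes problem: proof of Theorem 3

The cost is a sum over columns, so $\mathcal N_L$ and $\mathcal M_L$ are products of one-column counts. The first claim follows from Theorem 1 and a union bound. The columns are independent given $A$, so

$$2^{-L}\langle\mathcal N_L\rangle=\big\langle(1+\langle K\mid A\rangle)^L\big\rangle. \tag{22}$$

For the upper bound fix $0<h<J_*$. By the reflection property in Appendix 4.1, the compact interval $\{J\le h\}$ lies inside $(\lambda_-,\lambda_+)$. So $Q$ is bounded below on it by a positive constant. By (21) and Lemma 3, we have $\langle K\mid A\rangle\le n_h+Ne^{-cN}$ on $\Omega_N$. Hence (22) is at most

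$$(1+o(1))\sum_{k\ge0}(k+1)^L\,\mathbb P(n_h\ge k)+N^Le^{-N^{3/2}} .$$

By Lemma 1, the exponential growth rate of this expression is at most $\max_k[\beta\log(k+1)-kh]$. Now let $h\uparrow J_*$.

For the lower bound, the case $k=0$ is immediate. For $k\ge1$ fix $\lambda_+<\lambda<t_1<\dots<t_k$. Take $A$ in the intersection of $\Omega_N$ with the event of Lemma 2(b). By the law of large numbers and Appendix 4.3, the bulk terms of $g(\lambda)$ converge in probability to

$$\sigma^2\int\frac{s\,d\mu(s)}{(s-\lambda)^2}<1.$$

Their sum is smaller still at the midpoints between consecutive $t_l$. At $\lambda$ and at these midpoints, the $k$ outlying terms tend to zero in probability. The top $k$ gaps are thus open with conditional probability tending to one, uniformly in such $A$. So (22) is at least

$$(k+1-o(1))^L\exp\Big(-N\sum_lJ(t_l)-o(N)\Big).$$

Letting $t_k\downarrow\lambda_+$ proves (10).

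For minima, $\langle\mathcal M_L\rangle=\langle(1+p)^L\rangle$, where $p$ is the conditional probability that the first gap is open. Note that $\lambda_->0$ exactly when $\sigma^2<\alpha-1$.

Take $t$ with $\max(\lambda_-,0)<t<s_-$. On $\Omega_N\cap\{s_1\ge t\}$, Lemma 3 gives $p\le e^{-cN}$. By Lemma 1,

$$\langle\mathcal M_L\rangle\le1+o(1)+2^Le^{-NJ(t)+o(N)}.$$

Letting $t$ decrease to $\max(\lambda_-,0)$ gives the upper bound, since $J(0+)=\infty$. If $\lambda_->0$, one eigenvalue placed just below $\lambda_-$ makes $p\to1$, by the argument used above. Together with $\mathcal M_L\ge1$, this gives the lower bound. ∎

## 4. Appendices

### 4.1 To sections 2 and 3.1

**(i) Formula (15).** The minimizer of $\psi$ satisfies $\lambda\sinh t=(\alpha-1)\sinh\delta$, so $\lambda\cosh t=R$. Differentiating $\psi$ with respect to its parameters at this point gives

$$\partial_\delta F_\delta=\varphi(\delta,\lambda),\qquad F_\delta'(\lambda)=\frac{R-\lambda\cosh\delta}{2\lambda\sinh\delta}.$$

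Also $F_\delta\to0$ as $\delta\to0$. This proves (15).

**(ii) The function $J$.** Let $\lambda=\alpha+1\pm2\sqrt\alpha\cosh u>0$. Then $\varphi(v,\lambda)$ changes sign at $v=u$, so $J(\lambda)=-F_u(\lambda)$. Moreover $R(u,\lambda)=(\alpha+1)\cosh u\pm2\sqrt\alpha$. Differentiating in $u$ and using (i), we find

$$J(\lambda)=\int_0^u\frac{2\alpha\sinh^2v\;dv}{\alpha+1\pm2\sqrt\alpha\cosh v}=\left|\int_{s_\pm}^\lambda\frac{\sqrt{(s-s_-)(s-s_+)}}{2s}\,ds\right| .$$

This gives (9), the monotonicity of $J$ on either side of the bulk, and its behaviour at $0$ and $\infty$.

**(iii) Reflection.** The numerator in the first form of (2) is symmetric about $\lambda=\alpha+1$, and the denominator increases with $\lambda$. For $0<\lambda<\alpha+1$, reflection to $2(\alpha+1)-\lambda$ therefore lowers both $Q$ and $J$, strictly whenever they are positive. For the same reason $\min_{[s_-,s_+]}Q=Q(s_+)$. Thus $I_k$ is the minimum of $Q+kJ$ over all of $(0,\infty)$. Since $Q$ and $J$ never vanish together, $I^->I_1>0$.

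**(iv) Ordering of the rates.** For small $x>0$ we have $Q(s_++x)\le Q(s_+)-cx$ and $J(s_++x)=O(x^{3/2})$. Every minimizer defining $I_k$ thus exceeds $s_+$, and so the $I_k$ increase strictly. Since $kJ\le I_\infty$ at a minimizer, the minimizers tend to $s_+$ and $I_k\to I_\infty$.

**(v) Formula (6).** Let $\lambda=\alpha+1+2\sqrt\alpha\cosh u$ with $0\le u,v\le\delta\to0$. Then $\varphi=(\alpha/s_+)(v^2-u^2)(1+O(\delta^2))$, so

$$Q+kJ=\frac\alpha{s_+}\Big[\frac{\delta^3}3-u^2\delta+\frac23(k+1)u^3\Big]\big(1+O(\delta^2)\big).$$

The bracket is smallest at $u=\delta/(k+1)$. Together with (5), this yields (6).

### 4.2 To section 3.2

We prove Lemma 2. Write $\langle\cdots\rangle_n$ for the average in the ensemble of size $n$, and $Z_n$ for its normalization over $(0,\infty)^n$. Put $\nu=M-N$. Selberg's integral gives

$$\frac{Z_n}{Z_{n-1}}=\Big(\frac2N\Big)^{n+(\nu-1)/2}\,\frac{\Gamma(1+n/2)\,\Gamma((n+\nu)/2)}{\Gamma(3/2)} .$$

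Let $U(t)=\int\log|t-s|\,d\mu(s)$. For $t>0$,

$$J(t)+U(t)=\tfrac12\big[t-(\alpha-1)\log t+\alpha\log\alpha-\alpha-1\big].$$

Indeed, both sides have the same derivative, and by (9) their difference vanishes at infinity. Stirling's formula then shows that, for $n=N-O(1)$ and $t$ in a compact subset of $(0,\infty)$,

$$w(t)\,Z_{n-1}/Z_n=N^{O(1)}e^{-N[J(t)+U(t)]}. \tag{23}$$

**Part (b).** In (11), confine $m$ variables to intervals of length $1/N$ around $t_1,\dots,t_m$, and average over the ensemble of size $N-m$. With probability tending to one, that ensemble lies within $\varepsilon$ of the bulk and satisfies $\prod_i|t-s_i|=e^{NU(t)+o(N)}$ on these intervals. The claim now follows from (23).

**Part (a).** By the Cauchy–Binet formula, $P_j(t)=\langle\prod_i(t-s_i)\rangle_j$ is the monic multiple of the Laguerre polynomial $L_j^{\nu}(Nt)$. It obeys

$$P_{j+1}=\Big(t-\frac{2j+\nu+1}N\Big)P_j-\frac{j(j+\nu)}{N^2}P_{j-1}.$$

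For $t\ge s_+$ and $0\le x\le1$, let $r(x)$ be the larger root of

$$r^2-(t-2x-\alpha+1)\,r+x(x+\alpha-1)=0.$$

It is positive and decreases with $x$, so induction gives $P_j/P_{j-1}\ge r(j/N)$.

We also have $\int_0^1\log r(x)\,dx=U(t)$. Both sides equal $\log t+o(1)$ at infinity, and both have the derivative $[t-\alpha+1-\sqrt{(t-s_-)(t-s_+)}]/(2t)$. With $n=N-m$, it follows that $P_n>0$ on $[s_+,\infty)$ and that $P_n(t)\ge ce^{NU(t)}$ on bounded subsets of this half-line.

In the ensemble of size $n+1$, count the eigenvalues above $t$ with alternating signs, starting from the largest. The sum is $1$ if their number is odd and $0$ otherwise. Its mean is

$$(n+1)\frac{Z_n}{Z_{n+1}}\int_t^\infty w(s)P_n(s)\,ds\ge N^{-C}e^{-NJ(t)},$$

where we kept only $s\in[t,t+1/N]$ and used (23). The largest eigenvalue therefore exceeds $t$ with at least this probability. Its density is

$$f(s)=(n+1)\frac{Z_n}{Z_{n+1}}\,w(s)\Big\langle\prod_i(s-s_i)_+\Big\rangle_n .$$

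By the proof of Lemma 1, its mass beyond a large constant $C_0$ is negligible. Hence $f(t')\ge N^{-C}e^{-NJ(t)}$ for some $t'\in[t,C_0]$.

In the full ensemble, require one eigenvalue in each interval $[t'+2l/N,\ t'+(2l+1)/N]$ for $1\le l\le m$, and all the others below $t'$. This has probability at least

$$N^{-C}\Big(\frac{Z_n}{Z_{n+1}}w(t')\Big)^m\Big\langle\prod_i(t'-s_i)_+^m\Big\rangle_n\ge N^{-C}f(t')^m,$$

by Jensen's inequality. This proves (a). ∎

### 4.3 To section 3.4

**(i) Formula (17).** Put $a=\sqrt\alpha$. For $y>0$ write $(s-\lambda)^2+ys=(s-z_1)(s-z_2)$. The roots are either non-real conjugates or both real and non-positive.

Parametrize $z=\alpha+1-a(\rho+1/\rho)$ with $|\rho|<1$. The measure $s\,d\mu(s)$ is $\alpha$ times a semicircle law, so $\int s\,d\mu(s)/(s-z)=a\rho$. Partial fractions give

$$2\Lambda_\lambda'(y)+\frac1{\sigma^2}=\int\frac{s\,d\mu(s)}{(s-z_1)(s-z_2)}=\frac{\rho_1\rho_2}{1-\rho_1\rho_2}.$$

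As $y\to0$, this tends to $+\infty$ if $\lambda\in[s_-,s_+]$, and to $1/(e^{2u}-1)$ if $|\lambda-\alpha-1|=2a\cosh u$ with $u>0$. In particular $\sigma^2\int s(s-\lambda)^{-2}d\mu<1$ outside $[\lambda_-,\lambda_+]$. The maximizer $y_*$ therefore vanishes unless $\lambda_-<\lambda<\lambda_+$. In that interval it is determined by $\rho_1\rho_2=e^{-2\delta}$.

In the latter case put $R'=(\alpha+1)\cosh\delta-ae^\delta(\rho_1+\rho_2)$. Then

$$R'+(\alpha-1)\sinh\delta=e^\delta(a-\rho_1)(a-\rho_2),\qquad R'-(\alpha-1)\sinh\delta=e^\delta(1-a\rho_1)(1-a\rho_2).$$

Both expressions are non-negative, because the $\rho_i$ are conjugate or lie in $(0,1/a]$. Their product is $z_1z_2=\lambda^2$. Hence $R'=R(\delta,\lambda)$, and

$$y_*=2\lambda-z_1-z_2=2\big[\lambda+(\alpha+1)\sinh^2\delta-R\cosh\delta\big].$$

In all cases, then, $y_*=4\sinh^2\delta\;\varphi_+(\delta,\lambda)$. Since $d\sigma^{-2}/d\delta=-1/(2\sinh^2\delta)$, the $\delta$-derivative of $\max_y\Lambda_\lambda$ equals $\varphi_+(\delta,\lambda)$. As $\delta\to0$, both $y_*$ and the maximum tend to zero. This proves (17).

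**(ii) Proof of Lemma 5.** We begin with the argument of [15]. Write

$$W=\begin{pmatrix}W_{11}&\mathbf v^T\\ \mathbf v&W'\end{pmatrix}.$$

Let $(u,\mathbf u')$ be a unit eigenvector of $W$ for $s_j$. Let $\mathbf q$ be a unit eigenvector of $W'$ for its $j$-th eigenvalue $s'\in[s_j,s_{j+1}]$. Multiplying $(W'-s_j)\mathbf u'=-u\mathbf v$ by $\mathbf q$ gives

$$d_j:=s_{j+1}-s_j\ge|u|\,|\mathbf q\cdot\mathbf v| .$$

Given the last $N-1$ columns of $A$, we have $\mathbf q\cdot\mathbf v=\zeta\sqrt{s'/N}$ with $\zeta$ standard Gaussian. Also $|u|$ is distributed as the modulus of one coordinate of a uniform unit vector. Thus $Nd_j\ge\sqrt{s_1}\,|\sqrt Nu|\,|\zeta|$, and

$$\big\langle(Nd_j/\sqrt{s_1})^{-1/4}\big\rangle\le\big\langle|\sqrt Nu|^{-1/2}\big\rangle^{1/2}\big\langle|\zeta|^{-1/2}\big\rangle^{1/2}\le C .$$

Since $s_1\to s_->0$, the average $N^{-1}\sum_j(Nd_j)^{-1/4}$ is bounded in probability.

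By convexity, $(N|s_l-s_i|/|l-i|)^{-1/8}$ is at most the average of $(Nd_j)^{-1/8}$ over the gaps between $s_i$ and $s_l$. The Hardy–Littlewood maximal inequality on $\ell^2(\mathbb Z)$ then gives

$$\sum_i(N\ell_i)^{-1/4}\le N+C\sum_j(Nd_j)^{-1/4},$$

which completes the proof. ∎
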